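# The Price of Bandit Feedback under Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Online Convex Optimization (OCO) with Unbounded Memory, each loss depends on a history that evolves linearly with the learner's decisions. With bandit feedback, the learner sees only the value of that loss. Known guarantees for this combination assume that the influence of old decisions fades.

We determine how much bandit feedback can cost for arbitrary linear dynamics, assuming only that constant decisions produce bounded histories. Let $\mathsf F_T$ and $\mathsf B_T$ be the minimax regrets with full and bandit feedback. In every fixed decision dimension, we prove
$$\mathsf B_T=\tilde O\big(\sqrt T\,\mathsf F_T^{3/4}\big),$$
and we show that this is tight up to logarithms throughout the range $\sqrt T\le \mathsf F_T\le T^{2/3}$. Thus $\sqrt T$ regret can become $T^{7/8}$ and no worse, while $T^{2/3}$ regret can become nearly linear. Nevertheless, bandit feedback never destroys learnability: $\mathsf B_T=o(T)$ if and only if $\mathsf F_T=o(T)$.

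## CCS CONCEPTS

• **Theory of computation** → **Online learning theory**; **Regret bounds**.

## KEYWORDS

Bandit Convex Optimization, Unbounded Memory, Minimax Regret

## 1 INTRODUCTION

Many decisions keep acting long after they are made. A price affects future demand, a control input moves a physical system, and a recommendation changes a listener's habits. Kumar et al. [18] model such effects by a history $h_t=Ah_{t-1}+Bx_t$, where $x_t$ is the decision in round $t$. The learner pays a convex function of $h_t$. Its regret is its excess loss over the best decision held fixed for all $T$ rounds.

A second difficulty is that the learner often observes only the loss it paid. Cha [10] studied the two difficulties together, in the case where $A$ shifts a list of past decisions and shrinks them geometrically. The history can then be cut off after $O(\log T)$ rounds, which leads to regret $\tilde O(T^{2/3})$. That paper asks how memory and bandit feedback interact, and leaves open how to remove its structural assumptions on $A$ and $B$.

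Without those assumptions, there may be nothing to cut off. An advertising campaign can have a heavy tail, or it can start a cycle that never dies out. Some dynamics force linear regret even with full feedback, so no single rate holds for all of them. The natural question is therefore a comparison. *If a system can be learned at a given rate with full feedback, how well can it be learned with bandit feedback?*

In this paper, we answer this question for every instance with finite-dimensional decisions whose benchmark histories are bounded.

1. The bandit regret is always $\tilde O(\sqrt T\,\mathsf F_T^{3/4})$ (Theorem 3.4).
2. For every $R\in[\sqrt T,T^{2/3}]$, some six-dimensional instance has $\mathsf F_T=\tilde O(R)$ and $\mathsf B_T=\tilde\Omega(\sqrt TR^{3/4})$ (Theorem 4.1). A single instance can attain this gap at infinitely many horizons (Corollary 4.6).
3. Sublinear regret is possible with bandit feedback exactly when it is possible with full feedback (Theorem 3.6).

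In particular, the familiar passage from $\sqrt T$ to $T^{2/3}$ does not extend to general memory, where the worst case is $T^{7/8}$. The exponent $2/3$ becomes a threshold instead. Any smaller full-feedback exponent guarantees a bandit exponent below one, and $2/3$ does not. Our results concern minimax rates, and the algorithms are not computationally efficient.

### 1.1 Related work

The closest papers are those of Kumar et al. [18] and Cha [10]. The former assumes full feedback and finite effective memory capacity, such as $\sum_k k\|A^k\|<\infty$. Other work on bandit convex optimization with memory treats finite memory or stable control systems [7, 14, 23, 24]. For finite memory, batching gives $\tilde O(T^{2/3})$ regret [2, 5], and switching costs make this exponent necessary for multi-armed bandits [9, 12]. Cesa-Bianchi et al. [8] characterize the effect of switching costs for feedback graphs. Bhatia and Sridharan [4] allow general dynamics, but only with full feedback. Without memory, the price of bandit feedback lies in the dependence on dimension and in logarithms [5, 11, 21].

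We use several known ideas. Minimax duality and posterior martingales are standard in repeated games and online learning [1, 3, 4]. Tracking counterfactual trajectories appears in Xu's work on online control [25]. Our gradient estimate descends from Flaxman et al. [13], and the repeated halving in our exploration scheme follows partial coloring [22]. The lower bound combines correlated noise [9, 12] with a convolutional version of Kashin's theorem [16].

## 2 PRELIMINARIES

An instance is a tuple $(\mathcal X,\mathcal H,A,B)$. Here $\mathcal X\subset\mathbb R^d$ is compact and convex, $\mathcal H$ is a normed space of any dimension, and $A:\mathcal H\to\mathcal H$ and $B:\mathbb R^d\to\mathcal H$ are bounded linear operators. Starting from $h_0=0$, the learner picks $x_t\in\mathcal X$, the history becomes $h_t=Ah_{t-1}+Bx_t$, and the learner pays $f_t(h_t)$. It then observes either $f_t$ (full feedback) or only $f_t(h_t)$ (bandit feedback).

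**Definition 2.1.** Let $S_t=\sum_{k=0}^{t-1}A^kB$, so that the constant decision $x$ has history $S_tx$. The regret is
$$\mathrm{Regret}=\sum_{t=1}^Tf_t(h_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(S_tx).$$
We write $\mathsf F_T$ and $\mathsf B_T$ for the minimax expected regret with full and bandit feedback. Clearly $\mathsf F_T\le\mathsf B_T$.

We make three assumptions.

1. The learner knows the instance and $T$. The losses are fixed before play begins.
2. Each $f_t$ is convex and 1-Lipschitz, and $|f_t(0)|\le1$.
3. $\sup_{t,\,x\in\mathcal X}\|S_tx\|<\infty$.

Assumption 3 says that the benchmark's losses are bounded. It requires no decay. For example, it holds when $A$ is any isometry and $B=(I-A)B'$.

**Definition 2.2.** Let $|\cdot|$ be the Euclidean norm and let $\kappa\ge1$. An instance is *$\kappa$-regular* if $\mathcal X$ lies between the centered balls of radii $1/\kappa$ and $\kappa$, and for all $t$ and $x$,
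$$\|A\|\le\kappa,\qquad \|S_t\|\le\kappa,\qquad \|Bx\|\ge|x|/\kappa .$$

Regularity is only a normalization. Decisions matter only through $Bx$, so we may parametrize the affine hull of $B\mathcal X$ injectively, with the origin in the relative interior of $B\mathcal X$. (If $B\mathcal X$ is a point, the regret is zero.) Moving the origin translates each loss by a bounded vector, which changes both minimax regrets by at most constant factors. We therefore assume regularity. The constants $C,c>0$ depend only on $d$ and $\kappa$, and $\tilde O,\tilde\Omega$ also hide powers of $\log T$.

Since $\|A^kB\|\le2\kappa$, every history has norm at most $CT$, and the regret never exceeds $CT^2$.

Also, $\mathsf F_T\ge c\sqrt T$. To see this, fix a unit vector $v$ and let $f_t$ be a random sign times a functional norming $S_tv$. Khintchine's inequality gives expected regret at least $c(\sum_t\|S_tv\|^2)^{1/2}$. The identity $B=S_t-AS_{t-1}$ gives $\|S_tv\|+\kappa\|S_{t-1}v\|\ge1/\kappa$, and the claim follows.

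## 3 ALGORITHM AND REGRET ANALYSIS

Throughout this section, $R=\max\{\mathsf F_T,\sqrt T\}\le C\,\mathsf F_T$. The rounds are divided into consecutive blocks $I_1,\dots,I_N$.

Repeating a decision $x$ need not bring the history anywhere near $S_tx$. We must extract the ability to steer the history from the full-feedback guarantee. The following quantity does this.

**Definition 3.1.** Let $X_1,\dots,X_T$ be an $\mathcal X$-valued martingale on a finite filtered probability space. Its *tracking cost* is the minimum of $\mathbb E\sum_t\|h_t-S_tX_t\|$ over adapted decisions $x_t\in\mathcal X$. Let $\mathsf M_T$ be the supremum of this cost over all such martingales.

Our algorithm adds two sequences of decisions. The first plays the role of gradient descent.

**Lemma 3.2.** *We have $\mathsf M_T\le\mathsf F_T\le\mathsf M_T+C\sqrt T$. Moreover, for all $\eta,\lambda>0$ there is a deterministic rule that maps $g_1,\dots,g_{i-1}\in\mathbb R^d$ to a target $X_i\in\mathcal X$ and to decisions $\bar x_t\in\mathcal X$ for $t\in I_i$. Its histories $\bar h_t$ satisfy, for all $g_1,\dots,g_N$ and all $x\in\mathcal X$,*
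$$\lambda\sum_i\sum_{t\in I_i}\|\bar h_t-S_tX_i\|+\sum_i\langle g_i,X_i-x\rangle\le\lambda\mathsf M_T+1+\frac{\kappa^2}{\eta}+\eta\sum_i|g_i|^2 .$$

The second sequence explores. It consists of *probes*, which give the history a fresh random push in the direction $S_tv$ during many blocks.

**Lemma 3.3.** *Let $v$ be a unit vector and let $\mathcal I$ be a set of $n\ge1$ blocks. There are vectors $u_1,\dots,u_T\in\mathbb R^d$, linear in independent standard Gaussians $(\xi_i)_{i\in\mathcal I}$, such that $\xi_i$ has no effect before block $i$ and the following holds. Write $r_t=Ar_{t-1}+Bu_t$, with $r_0=0$.*

*(a) $\mathbb E|u_t|^2\le C$ for every $t$, and $\sum_t\mathbb E\|r_t\|\le CT$.*

*(b) There are a set $\mathcal J\subseteq\mathcal I$ with $|\mathcal J|\ge n/2$ and numbers $p_i\ge c\sqrt n/(R\log^2T)$ such that*
$$\sum_{i\in\mathcal J}\sum_{t\in I_i}\Big\|\frac1{p_i}\frac{\partial r_t}{\partial\xi_i}-S_tv\Big\|\le CR\sqrt n .$$

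We say that the probe *covers* the blocks in $\mathcal J$. For each coordinate direction, apply the lemma to all blocks, then to the uncovered blocks, and so on, using independent Gaussians. This gives $O(\log T)$ probes $\pi$, and each block is covered exactly once in each direction.

Let $\psi$ clip its argument to $[-\kappa^2-2,\kappa^2+2]$. Use blocks of length $m=\lceil\sqrt R\rceil$, the last possibly shorter, and set
$$\delta=\frac{R^{3/4}}{\sqrt T},\qquad \gamma=\kappa\delta\log^2T,\qquad \eta=\frac{\delta}{mR},\qquad\lambda=1+2\kappa^2 .$$

**Algorithm 1** Bandit learning with arbitrary linear memory

1. Sample all probes and let $U_t=\sum_\pi u_t^\pi$.
2. If $\gamma>1$ or $\max_t|U_t|>\log^2T$, play $0$ in every round and stop.
3. **for** $i=1,\dots,N$ **do**
4. &emsp;Obtain $X_i$ and $(\bar x_t)_{t\in I_i}$ from the rule of Lemma 3.2.
5. &emsp;For $t\in I_i$, play $x_t=(1-\gamma)\bar x_t+\delta U_t$ and observe $f_t(h_t)$.
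6. &emsp;For $j\le d$, let $\pi$ be the probe covering block $i$ in direction $j$, and set $g_{i,j}=\frac{\xi_i^\pi}{\delta p_i^\pi}\sum_{t\in I_i}\psi(f_t(h_t))$.
7. **end for**

Line 2 ensures that $\delta U_t\in\gamma\mathcal X$, so the decisions in line 5 are feasible.

### 3.1 Regret Analysis

**Theorem 3.4.** *Algorithm 1 has expected regret $\tilde O(\sqrt TR^{3/4})$. Hence $\mathsf B_T=\tilde O(\sqrt T\,\mathsf F_T^{3/4})$.*

*Proof.* Playing $0$ has regret at most $\kappa^2T$, so we may assume that $\gamma\le1$ and $T$ is large. Each $U_t$ is Gaussian with second moment $O(\log T)$, so line 2 is triggered with probability at most $T^{-6}$. We analyze the process without line 2. Its regret has $L^2$ norm $\tilde O(T^2)$, so by Cauchy–Schwarz this changes the expectation by $o(1)$.

All histories lie in a subspace $\mathcal V$ of dimension at most $dT$. Let $\phi_t$ be a measurably chosen subgradient of $f_t|_{\mathcal V}$ at $h_t$. Let $\chi_t$ be the indicator of $|f_t(h_t)|<\kappa^2+2$, and put $G_i=\sum_{t\in I_i}\chi_tS_t^*\phi_t$. Let $\mathcal F_i$ be generated by the Gaussians of the first $i$ blocks, and let $x^*$ be the best fixed decision. We claim three inequalities:
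$$\mathrm{Regret}\le\lambda\sum_i\sum_{t\in I_i}\|h_t-S_tX_i\|+\sum_i\langle G_i,X_i-x^*\rangle,\tag{1}$$
$$\sum_i\big|\mathbb E[g_i-G_i\mid\mathcal F_{i-1}]\big|\le CR\sqrt N,\tag{2}$$
$$\sum_i\mathbb E|g_i|^2=\tilde O(m^2R^2/\delta^2).\tag{3}$$

These imply the theorem. By linearity,
$$\|h_t-S_tX_i\|\le\|\bar h_t-S_tX_i\|+\gamma\kappa^2+\delta\sum_\pi\|r_t^\pi\| .$$
Since $X_i$ is $\mathcal F_{i-1}$-measurable, (2) lets us replace $G_i$ by $g_i$ in the expectation of (1). Lemmas 3.2 and 3.3(a), together with (3), then give
$$\mathbb E[\mathrm{Regret}]=\tilde O\Big(R+\delta T+\frac{mR}\delta+R\sqrt{T/m}\Big)=\tilde O(\sqrt TR^{3/4}).$$

For (1), consider a round $t\in I_i$. If $\chi_t=1$, convexity gives
$$f_t(h_t)-f_t(S_tx^*)\le\|h_t-S_tX_i\|+\langle S_t^*\phi_t,X_i-x^*\rangle .$$
If $\chi_t=0$, then $\|h_t\|\ge\kappa^2+1$, so $\|h_t-S_tX_i\|\ge1$. The regret of the round is then at most $\|h_t-S_tX_i\|+2\kappa^2\le\lambda\|h_t-S_tX_i\|$.

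For (2), fix all Gaussians except $\xi_i^\pi$. For $t\in I_i$, the history $h_t$ is affine in $\xi_i^\pi$. So for almost every value of $\xi_i^\pi$, the derivative of $\psi(f_t(h_t))$ is $\delta\chi_t\phi_t(\partial r_t^\pi/\partial\xi_i^\pi)$. Gaussian integration by parts gives
$$\mathbb E[g_{i,j}\mid\mathcal F_{i-1}]=\sum_{t\in I_i}\mathbb E\Big[\chi_t\,\phi_t\Big(\frac1{p_i^\pi}\frac{\partial r_t^\pi}{\partial\xi_i^\pi}\Big)\,\Big|\,\mathcal F_{i-1}\Big].$$
By Lemma 3.3(b), a probe built on $n$ blocks contributes at most $CR\sqrt n$ to (2). In each direction, $n$ at least halves from one probe to the next. This proves (2).

For (3), such a probe contributes at most $Cnm^2/(\delta\min_ip_i)^2=\tilde O(m^2R^2/\delta^2)$, and there are $O(\log T)$ probes. □

It remains to prove the two lemmas.

*Proof of Lemma 3.2.* Take any full-feedback learner. Replacing its decisions by their expectations makes it deterministic, and by Jensen's inequality this does not increase its regret. Given a martingale $X$, let $f_t$ be a linear functional of norm at most one with $f_t(h_t-S_tX_t)=\|h_t-S_tX_t\|$. The deterministic regret bound holds on every sample path. Since $f_t$ is known at time $t$,
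$$\mathbb E\sum_t\|h_t-S_tX_t\|=\mathbb E\sum_tf_t(h_t-S_tX_T)\le\mathbb E[\mathrm{Regret}].$$
Thus $\mathsf M_T\le\mathsf F_T$.

To construct the rule, first restrict the $g_i$ to a finite set. The rules then form a compact convex set, and the left side of the desired inequality, maximized over $x$, is convex and continuous in the rule. By the minimax theorem, it suffices to prove the inequality in expectation under each law of $(g_i)$.

Let $x^*$ minimize $\sum_i\langle g_i,x\rangle$, and set $X_i=\mathbb E[x^*\mid g_1,\dots,g_{i-1}]$. This martingale can be tracked at cost at most $\mathsf M_T$. Moreover,
$$\mathbb E\langle g_i,X_i-x^*\rangle=\mathbb E\langle g_i,X_i-X_{i+1}\rangle\le\eta\,\mathbb E|g_i|^2+\eta^{-1}\mathbb E|X_{i+1}-X_i|^2 .$$
The squared increments sum to at most $\kappa^2$ in expectation. This proves the finite case, without the term $+1$.

In general, the left side is at most $C\lambda T^2+2\kappa T\max_i|g_i|$. So the inequality holds for every rule once $\max_i|g_i|$ exceeds some threshold. Below that threshold, round each coordinate toward zero on a fine grid, at a total cost of at most $1$.

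Finally, with full feedback, run the rule with blocks of length one, $\lambda=1$, $\eta=T^{-1/2}$ and $g_t=S_t^*\phi_t$, where $\phi_t\in\partial f_t(\bar h_t)$. Convexity gives $\mathsf F_T\le\mathsf M_T+C\sqrt T$. □

To build a probe, we track one particular martingale and keep only the linear part of the tracker. For a function $F$ of independent uniform signs $\sigma_1,\dots,\sigma_n$, write $\hat F_i=\mathbb E[\sigma_iF]$.

**Lemma 3.5.** *Suppose that $n\le T$, that $F$ takes values in a normed space of dimension at most $dT$, and that $\|F\|\le CT$. Then for independent standard Gaussians $\xi_i$,*
$$\mathbb E\Big\|\sum_i\xi_i\hat F_i\Big\|\le C\log^2T\,\big(\mathbb E\|F\|+1/T\big).$$

*Proof.* Let $QF=\sum_i\sigma_i\hat F_i$. Pisier's inequality states that $Q$ has norm $O(\log(D+1))$ on $L^2$ functions with values in any $D$-dimensional normed space [15]. Choose $\Phi$ with values in the dual unit ball such that $\mathbb E\|QF\|=\mathbb E\langle\Phi,QF\rangle=\mathbb E\langle Q\Phi,F\rangle$.

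Let $q=2+\log T$, with conjugate exponent $q'$. The inequalities of Kahane [19] and Pisier give
$$\|Q\Phi\|_{L^q}\le C\sqrt q\,\|Q\Phi\|_{L^2}\le C\log^{3/2}T .$$
Also $\|F\|_{L^{q'}}\le\|F\|_{L^1}^{1-1/q}(CT)^{1/q}\le C(\|F\|_{L^1}+1/T)$. Hölder's inequality now bounds $\mathbb E\|QF\|$. By the contraction principle [19], replacing the signs by Gaussians costs a factor $\mathbb E\max_i|\xi_i|\le C\sqrt{\log T}$. □

*Proof of Lemma 3.3.* Number the blocks of $\mathcal I$ as $1,\dots,n$. Reveal a sign $\sigma_i$ at the start of block $i$, and let $i(t)$ be the number of signs revealed by round $t$. Define
$$X_t=\kappa^{-1}v\;\mathbb E\big[\operatorname{sgn}(\sigma_1+\dots+\sigma_n)\mid\sigma_1,\dots,\sigma_{i(t)}\big].$$
Then $\hat X_{t,i}=\beta v\,\mathbf 1\{i\le i(t)\}$, where $\beta=\mathbb E|\sum_i\sigma_i|/(\kappa n)\ge c/\sqrt n$.

Let $(x_t,h_t)$ be an optimal tracker, and put $E_t=h_t-S_tX_t$ and $e_t=x_t-X_t$. Lemma 3.2 gives $\sum_t\mathbb E\|E_t\|\le R$. The dynamics give
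$$Be_t=E_t-AE_{t-1}+AS_{t-1}(X_t-X_{t-1}).$$
Since $\sum_t\mathbb E|X_t-X_{t-1}|\le C\sqrt T$, we also have $\sum_t\mathbb E|e_t|\le CR$.

For $q\in\mathbb R^n$, with $q_0=0$, define $u_t=\beta^{-1}\sum_i(q_i-q_{i-1})\hat x_{t,i}$. This depends only on $q_1,\dots,q_{i(t)}$. By linearity,
$$u_t=q_{i(t)}v+M_tq,\qquad r_t=q_{i(t)}S_tv+D_tq,$$
where
$$M_tq=\beta^{-1}\sum_i(q_i-q_{i-1})\hat e_{t,i},\qquad D_tq=\beta^{-1}\sum_i(q_i-q_{i-1})\hat E_{t,i}.$$
The expected value of a seminorm of a centered Gaussian vector is monotone in its covariance, and $(\xi_i-\xi_{i-1})_i$ has covariance at most $4I$. Also, the Frobenius norm satisfies $\|M_t\|_F\le C\,\mathbb E|M_t\xi|$. So Lemma 3.5 gives, for some $\Lambda=C\log^2T\ge1$,
$$\sqrt d\sum_t\|M_t\|_F\le\Lambda R\sqrt n,\qquad\sum_t\mathbb E\|D_t\xi\|\le\Lambda R\sqrt n.\tag{4}$$

The matrices $M_t$ are small on average, but the decisions must be feasible in every round. We therefore damp $q$ in the directions that some $M_t$ amplifies. Set
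$$p=\frac{\sqrt n}{2\Lambda R}\le1,\qquad\Sigma=\Big(I+p^2\sum_tM_t^\top M_t\Big)^{-1}=LL^\top,\qquad q=pL\xi,$$
where $L$ is lower triangular with positive diagonal. Then $\xi_i$ has no effect before block $i$. Since $\Sigma\preceq I$ and $p^2M_t\Sigma M_t^\top\preceq I$, we have $\mathbb E|u_t|^2\le C$. By (4), $\sum_t\mathbb E\|r_t\|\le\kappa T+p\Lambda R\sqrt n\le CT$. This proves (a).

The map $W\mapsto\log\det(I+W)$ is subadditive on positive semidefinite matrices, and $\log(1+s^2)\le s$ for $s\ge0$. Therefore
$$\sum_i\log\frac1{L_{ii}^2}=\log\det\Sigma^{-1}\le\sum_t\log\det(I+p^2M_t^\top M_t)\le p\sqrt d\sum_t\|M_t\|_F\le\frac n2 .$$
Every $L_{ii}$ is at most $1$, so at least half of them exceed $1/2$. Let $\mathcal J$ consist of these indices, and let $p_i=pL_{ii}$.

For $t$ in block $i$, the variable $\xi_i$ enters $r_t$ only through $q_i$. Hence
$$\frac1{p_i}\frac{\partial r_t}{\partial\xi_i}=S_tv+\beta^{-1}\hat E_{t,i}.$$
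Summing $\|\hat E_{t,i}\|\le\mathbb E\|E_t\|$ over $t$ proves (b). □

### 3.2 Beyond $T^{2/3}$

Theorem 3.4 says nothing once $\mathsf F_T$ reaches $T^{2/3}$. A different argument shows that learning is still possible.

**Theorem 3.6.** *Let $\ell=\log(16+T/R)$. Then $\mathsf B_T\le CT(\log\ell)^8/\sqrt\ell$. In particular, $\mathsf B_T=o(T)$ if and only if $\mathsf F_T=o(T)$.*

*Proof.* Use $N=\lfloor c\ell/\log\ell\rfloor$ nearly equal blocks. We may assume $N>d$, since otherwise the claim is trivial. Choose a set $\mathcal N\subset(1-N^{-2})\mathcal X$ of size at most $(CN)^{2d}$ such that every point of $\mathcal X$ is within $CN^{-2}$ of it. Let $q=1/(4\kappa^2N^2)$.

Define a martingale that starts at $0$. At the start of each block, from its current position $y$, it picks $y'\in\mathcal N$ uniformly and moves there with probability $q$. Otherwise it moves to $y-\frac q{1-q}(y'-y)\in\mathcal X$ and stays there forever.

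Each path in $\mathcal N^N$ is followed with probability at least $(q/|\mathcal N|)^N$. So an optimal tracker follows *every* such path, revealed one block at a time, with total error at most
$$R(|\mathcal N|/q)^N\le T/N^3,$$
provided that $c$ is small enough.

For convex losses with values in $[0,1]$, the memoryless bandit algorithm of Bubeck et al. [5, Theorem 1] has expected regret $O(\sqrt N\log^{7.5}N)$ over $N$ rounds in fixed dimension. Run it over the blocks. Round its decisions to $\mathcal N$ and follow them with the tracker. After block $i$, report $\frac NT\sum_{t\in I_i}f_t(h_t)+\omega_i$, where $\omega_i$ is an independent uniform variable on $[0,1]$.

The report is within $CN^{-2}$ of the value, at the algorithm's decision, of the convex function $\frac NT\sum_{t\in I_i}f_t(S_t\,\cdot\,)+\omega_i$. These functions are bounded, so a fixed rescaling puts them in $[0,1]$. Because of the $\omega_i$, the actual run can be coupled to a run with exact reports so that they differ with probability at most $C/N$. The expected regret is thus at most $CT\log^{7.5}N/\sqrt N+CT/N$. □

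## 4 A MATCHING LOWER BOUND

**Theorem 4.1.** *There is an absolute constant $\kappa$ with the following property. For all large $T$ and all $R\in[\sqrt T,T^{2/3}]$, some $\kappa$-regular instance with $d=6$ and a Hilbert history space satisfies*
$$\mathsf F_T=O(R\log T)\qquad\text{and}\qquad\mathsf B_T=\tilde\Omega(\sqrt TR^{3/4}).$$

In our instance, moving a signal creates echoes. The learner must cancel them with an auxiliary input of limited range. Following a martingale creates only small echoes, but moving enough to detect a hidden slope creates large ones. We construct the instance and then prove the two bounds as Lemmas 4.4 and 4.5.

In this section, rounds are numbered $0,\dots,T-1$. Sequences vanish at negative times and are identified with power series in $z$, so products are convolutions. We write $\Delta=1-z$ and $b=(1-z)^{-1/2}$. The coefficients of $b$ decrease and satisfy $0<b_i\le(i+1)^{-1/2}$.

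### 4.1 The Instance

We need filters whose echoes reveal any substantial movement. They are constructed in Appendix A.

**Lemma 4.2.** *For large $n$, there are an integer $\tau\in[n/\log^2n,\,n]$ and polynomials $Z_1,\dots,Z_4$, with coefficients at most $1/\log^2n$ in absolute value, such that every sequence $v$ with $\|v\|_\infty\le n$ satisfies*
$$\Big(\sum_{i<\tau}(bv)_i^2\Big)^{1/2}\le C\log^9n\,\Big(1+\frac1n\sum_{j=1}^4\sum_{i<n}|(Z_jv)_i|\Big).$$

We also need to turn filters into operators $A$ and $B$.

**Lemma 4.3.** *Let $\Gamma_0,\Gamma_1,\dots$ be linear maps of norm $O(1)$ from $\mathbb R^6$ to a Hilbert space $\mathcal O$, and let $o_t=\sum_{s\le t}\Gamma_{t-s}\Delta x_s$. There are operators $A,B$ on a Hilbert space, obeying the bounds of Definition 2.2 with $\kappa=O(1)$, such that $(x_t,o_t)$ is an orthogonal component of $h_t$. For all $\mathcal X$-valued sequences $x$ and $X$, the total error of $x$ in tracking $X$ is at most*
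$$C+C\sum_t\big(|x_t-X_t|+|\Delta X_t|+\|o_t-\Gamma_tX_t\|\big).$$

*Proof.* Let $o_{t+l|t}=\sum_{s\le t}\Gamma_{t+l-s}\Delta x_s$. On $\mathbb R^6\oplus\ell_2(\mathcal O)$, define
$$A(x,(g_l)_l)=\big(0,(2g_{l+1}-2^{-l}\Gamma_lx)_l\big),\qquad Bx=\big(x,(2^{-l}\Gamma_lx)_l\big).$$
By induction, $h_t=(x_t,(2^{-l}o_{t+l|t})_{l\ge0})$. A constant decision $x$ has history $(x,(2^{-l}\Gamma_{t+l}x)_l)$, and the operator bounds follow.

If $t+l<T$, then
$$\|o_{t+l|t}-\Gamma_{t+l}X_t\|\le\|o_{t+l}-\Gamma_{t+l}X_{t+l}\|+C\sum_{t<s\le t+l}(|\Delta x_s|+|\Delta X_s|).$$
If $t+l\ge T$, the left side is at most $C(1+\sum_s|\Delta x_s|)$, and the weights $2^{-l}$ of all such pairs $(t,l)$ sum to at most $2$. Sum over $t$ and $l$ with these weights, and use $\sum|\Delta x_s|\le2\sum|x_s-X_s|+\sum|\Delta X_s|$. □

Set
$$\epsilon=\frac{R^{3/4}}{\sqrt T}\le1,\qquad P=\lceil\sqrt R\rceil,\qquad n=\Big\lfloor\frac T{4P}\Big\rfloor,\qquad k=4\lceil2\log_2T\rceil .$$
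Then $k<P$, and each of $\epsilon\sqrt{PT}$, $\epsilon^2n$ and $T\sqrt P/n$ is $O(R)$. The decision set is
$$\mathcal X=\{(a,w_1,\dots,w_4,c):\ |a|\le1,\ |c|\le1,\ |w_j|\le\epsilon+1+c\}.$$
Let $K_\pm=((1\pm z)/2)^k$. Given a sequence of decisions, put $\check a=K_-\Delta a$ and $\check w_j=K_-\Delta w_j$. Define the *signal* $y$, the *echoes* $\rho_j$ and the *monitor* $\theta$ by
$$y=\frac{\check a}{1-z^P},\qquad\rho_j=\epsilon^2Z_j(z^P)\,\check a-\check w_j,\qquad\theta=\frac1n\Big(\frac1{1-z^P}-\frac1{P(1-z)}\Big)c .$$
Let $o_t\in\mathbb R^{6P}$ list the last $P$ values of $(\epsilon y,\rho_1,\dots,\rho_4,\theta)$. A constant decision produces
$$y=\frac{aK_-}{1-z^P},\qquad\rho_j=K_-\big(\epsilon^2aZ_j(z^P)-w_j\big),\qquad\theta_t=\frac cn\Big(\Big\lfloor\frac tP\Big\rfloor+1-\frac{t+1}P\Big).\tag{5}$$
The last bracket lies in $[0,1]$, and $\|K_-\|_1=1$. So the output $\Gamma_tx$ of a constant decision $x$ is bounded, and Lemma 4.3 gives a regular instance.

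### 4.2 Full Feedback

**Lemma 4.4.** *This instance has $\mathsf F_T=O(R\log T)$.*

*Proof.* By Lemma 3.2, it suffices to track an arbitrary martingale $X$. We use a smoothed copy of $X$, which $K_-$ almost annihilates, and add one short pulse every $P$ rounds.

Let $\alpha_0=0$, and let $\alpha_i=X^a_{(i-1)P}$ for $i\ge1$, where the superscript selects a coordinate. Define
$$\omega_{j,i}=\epsilon^2\big((Z_j\Delta\alpha)_i-Z_{j,i}\alpha_i\big),\qquad U_i=(\Delta\alpha_i,\omega_{1,i},\dots,\omega_{4,i},0).$$
Here $\omega_{j,i}/\epsilon^2$ is a transform of a martingale bounded by $1$, with multipliers at most $2/\log^2n$. By Burkholder's inequality [6], its $L^q$ norm is at most $2q/\log^2n$ for $q\ge2$. Taking $q=5\log T$ shows that all $|\omega_{j,i}|\le\epsilon^2$, except with probability $T^{-3}$. We clip the $\omega_{j,i}$ at this level. The exceptional event adds $O(1)$ to the cost.

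For $i\ge1$ and $s\in[iP-k,iP)$, the vector $U_i$ is already known. Choose $X'_s\in\mathcal X$ with the same $c$-coordinate as $X_s$ such that $X'_s+U_i\in\mathcal X$ and $|X'_s-X_s|\le|U_i|$. This is possible because $a$ ranges over an interval of length $2$, and each $w_j$ over an interval of length at least $2\epsilon$. In all other rounds let $X'_s=X_s$. Play
$$x=K_+X'+\frac{1-K_+}{1-z}\,U(z^P).$$
For $t=iP+l$ with $0\le l<P$, this reads
$$x_t=\sum_{j\le l}K_{+,j}X'_{t-j}+\sum_{j>l}K_{+,j}(X'_{t-j}+U_i).$$
This is a convex combination of points of $\mathcal X$, so it is feasible. Also,
$$\mathbb E\sum_t|x_t-X_t|\le Ck\,\mathbb E\Big[\sum_t|\Delta X_t|+\sum_i|U_i|\Big]\le Ck(\sqrt T+\epsilon^2n)=O(R\log T).$$

Since $\|K_-K_+\|_1=2^{-k}\le T^{-8}$, we have $K_-\Delta x=K_-U(z^P)$ up to an error of $O(T^{-8})$ in each coefficient. This error adds $o(1)$ to the cost. Apart from it,
$$y=K_-\sum_i\alpha_iz^{iP},\qquad\rho_j=\epsilon^2K_-\sum_iZ_{j,i}\alpha_iz^{iP}.$$
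Compare this with (5). For $iP\le t<(i+1)P$ and $i\ge2$, the signal and echo parts of $o_t-\Gamma_tX_t$ have norm at most $C\epsilon(|X^a_t-\alpha_i|+|X^a_t-\alpha_{i-1}|)$. For $i<2$ they have norm $O(1)$. By orthogonality of martingale increments, their expected total is $O(\epsilon\sqrt{PT}+P)=O(R)$.

Finally, $c=K_+X^c$. So $\theta_t$ is a sum of the increments of $X^c$ with deterministic weights in $[0,1/n]$, and $\mathbb E\theta_t^2\le n^{-2}$. The monitor therefore contributes $O(T\sqrt P/n)=O(R)$. Lemma 4.3 completes the proof. □

### 4.3 Bandit Feedback

**Lemma 4.5.** *This instance has $\mathsf B_T=\tilde\Omega(\epsilon T)$.*

*Proof.* Let $t_i=iP+k/2$, and let $\beta=\binom k{k/2}2^{-k}\ge1/(k+1)$ be the central coefficient of $K_-$. Put $v_i=\check a_{t_i}/\beta$ and $Y_i=y_{t_i}/\beta$. Then $|v_i|\le n$, and
$$Y=\frac v{1-z}=b^2v,\qquad\rho_{j,t_i}=\epsilon^2\beta\,(Z_jv)_i-\check w_{j,t_i}.\tag{6}$$
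For $t_i\le t<t_{i+1}$, define the penalty
$$\pi_t=(1+c_t)+\max\{0,\theta_{t-P+1},\dots,\theta_t\}+\sum_j(|\rho_{j,t_i}|-\epsilon^2)_+ .$$
For $t<t_0$, omit the last sum. The penalty is a convex 6-Lipschitz function of $h_t$. It is nonnegative for feasible decisions, and it vanishes for the two constant decisions $(\pm1,0,\dots,0,-1)$. Let $\Pi=\sum_t\pi_t$.

*A small penalty limits movement.* Suppose that $\Pi\le\epsilon T$. The definition of $\theta$ gives, for every $t$,
$$\sum_{s\le t,\ s\equiv t\ (\mathrm{mod}\ P)}(1+c_s)\le n\theta_t+\frac\Pi P+1 .$$
Some round in the second half of the horizon has penalty at most $3\epsilon$, and its window contains every residue class modulo $P$. So on each residue class, the sum of $1+c_s$ up to time $t_{n-1}$ is $O(\epsilon n)$.

Since $|w_j|\le\epsilon+1+c$ and $\|K_-\Delta\|_1\le2$, it follows that $\sum_{i<n}|\check w_{j,t_i}|=O(\epsilon n)$. Also $\sum_{i<n}|\rho_{j,t_i}|\le\epsilon^2n+\Pi/P=O(\epsilon n)$. By (6) and Lemma 4.2,
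$$\Pi\le\epsilon T\quad\Longrightarrow\quad\sum_{i<\tau}(bv)_i^2\le V:=\epsilon^{-2}\log^{21}T.\tag{7}$$

*The losses.* Let $\nu=1/\log^2T$ and $\mu=\nu/(10\sqrt V)\le\epsilon\beta$. Fix a sign $\sigma$, and let $\xi$ be a sequence of independent standard Gaussians. For $i<\tau$ and $t_i\le t<t_{i+1}$, set
$$10f_t=\pi_t+\mu\big(\max\{1,|Y_i|\}-\sigma Y_i\big)+\nu(b\xi)_i .$$
In all other rounds set $10f_t=\pi_t$. These losses are convex and 1-Lipschitz.

Each $(b\xi)_i$ has variance $O(\log T)$, so $|f_t(0)|\le1$ for all $t$, except with probability $T^{-3}$. Extend the learner arbitrarily to the exceptional losses. They contribute $o(1)$ to the expected regret.

Comparing with the constant decision $(\sigma,0,\dots,0,-1)$ gives $10\,\mathrm{Regret}\ge\Pi+W_\sigma$, where
$$W_\sigma=\mu P\sum_{i<\tau}\big(\max\{1,|Y_i|\}-\sigma Y_i\big)\ge0,\qquad W_++W_-\ge2\mu P\tau .$$

*Limited movement hides the sign.* Suppose that $\mathbb E_\sigma[\Pi+W_\sigma]\le\mu P\tau/10$ for both signs. By Markov's inequality, the event $\{W_+<\mu P\tau\}$ has probability at least $0.9$ under $\sigma=+1$ and at most $0.1$ under $\sigma=-1$. So the two laws of the transcript are at total variation distance at least $0.8$.

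The only part of the feedback that the learner cannot compute itself is the sequence $O=-\sigma\mu Y+\nu b\xi$. Division by $b$ is causal and invertible. So the learner equivalently observes
$$(O/b)_i=-\sigma\mu\,(bv)_i+\nu\xi_i,\qquad i<\tau,$$
where $(bv)_i$ is determined before the $i$th observation.

Modify each experiment by removing the drift from the first index $i$ with $\sum_{l\le i}(bv)_l^2>V$ onward. By (7) and Markov's inequality, this changes each law by at most $0.1$ in total variation. The modified laws have Kullback–Leibler divergence at most $2\mu^2V/\nu^2$, so by Pinsker's inequality they are within $0.1$ of each other. The original laws are therefore within $0.3$, a contradiction.

Hence $\mathsf B_T\ge\mu P\tau/100-o(1)=\tilde\Omega(\epsilon T)$. □

This proves Theorem 4.1. Its instance depends on $T$, but the gap persists for a fixed instance.

**Corollary 4.6.** *For each $\alpha\in[1/2,2/3]$, there is a single instance with $\mathsf F_T=\tilde O(T^\alpha)$ and $\mathsf B_T=\tilde\Omega(T^{(2+3\alpha)/4})$ along an infinite sequence of horizons.*

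*Proof.* Choose horizons $T_1<T_2<\cdots$, with $R_m=T_m^\alpha$. Let $\Gamma^{(m)}$ be the maps constructed for $T_m$, set to zero at lags of $T_m$ or more. Apply Lemma 4.3 to $\bigoplus_m2^{-m}\Gamma^{(m)}$. If $\alpha=2/3$, all the decision sets coincide. Otherwise, use the convex constraint
$$|w_j|\le(1+c)+\sum_m\epsilon_m\min\{1,T_m(1+c)\}.$$

If the horizons grow fast enough, the following hold at $T=T_m$.

- The weight $2^{-m}$ is at least $1/\log T$.
- The bound on $|w_j|$ is at most $2\epsilon_m+(1+c)\log T$. It is at least $\epsilon_m$ when $1+c\ge1/T$, which the tracker ensures by scaling its martingale by $1-1/T$, at cost $O(1)$.
- Earlier components add at most $CT_{m-1}(1+\sum_t|\Delta x_t|)$ to the output error, and $T_{m-1}\le\log T$.
- Later components have norm at most $T^{-3}$ at lags below $T$. Indeed, $\sqrt P/n$ and each fixed coefficient of $K_-$ tend to zero as the horizon grows.

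So the tracker of Lemma 4.4 has cost $\tilde O(R_m)$. The losses of Lemma 4.5, applied to component $m$ and multiplied by $2^{-m}$, force regret $\tilde\Omega(\epsilon_mT)$. The only change is that $V$ grows by a factor of $\log^2T$. □

## 5 CONCLUSION

We have found the worst-case price of bandit feedback for linear memory with bounded benchmark histories. Up to logarithms, full-feedback regret $R$ becomes at most $\min\{T,\sqrt TR^{3/4}\}$, and this bound is attained. The rates can therefore be far apart, although the two kinds of feedback allow sublinear regret for exactly the same systems.

### 5.1 Future Work

Algorithm 1 relies on convex programs of exponential size. It would be useful to obtain the same bound from black-box access to an efficient full-feedback learner.

Our theorems compare the two regrets at the same horizon. We have not determined whether assuming a bound on $\mathsf F_T$ at every horizon improves the exponent. The exact power of the logarithm in Theorem 3.6 also remains open.

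## A CONSTRUCTION OF THE FILTERS

We prove Lemma 4.2. Let $\tau$ be a power of two in $[n/\log^2n,\,2n/\log^2n)$, and let $s=\tau/\log^6n$. For a polynomial $u$, write $\|u\|_p$ for the $\ell_p$ norm of its coefficients, and let $\|u\|_*=\max_{|z|=1}|u(z)|$.

### A.1 A Random Convolution

Let $G$ be a polynomial of degree $\tau-1$ whose coefficients are independent uniform signs. We claim that with probability $1-o(1)$, every real polynomial $u$ of degree below $2n$ satisfies
$$\sqrt s\,\|u\|_2\le\|u\|_1+\frac2{\sqrt\tau}\|Gu\|_1.\tag{8}$$

Let $\mathcal K$ be the set of real polynomials of degree below $3n$ with $\|u\|_2\le1$ and $\|u\|_1\le\sqrt s$. Let $N(r)$ be its covering number at radius $r$ in $\|\cdot\|_*$.

On these polynomials, $\|\cdot\|_*$ is comparable to a maximum over $O(n)$ points of the circle. By Maurey's sampling argument, every element of $\mathcal K$ is within $C\sqrt{s\log n/m}$ of an average of $m$ monomials $\pm\sqrt s\,z^j$. Thus $\log N(r)\le Cs\log^2n/r^2$ for $r\le\sqrt s$. For $r<1/n$, we use the volume bound $\log N(r)\le Cn\log(n/r)$. Together,
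$$J:=\int_0^{\sqrt s}\sqrt{\log N(r)}\,dr\le C\sqrt s\log^2n=o(\sqrt\tau).$$

Krahmer et al. [17, Theorem 1.4 and (2.1)] prove the following. If a symmetric set of matrices has Frobenius radius $D$ and entropy integral $J$ in the operator norm, then for a vector $G$ of independent signs,
$$\mathbb E\sup_M\big|\|MG\|_2^2-\mathbb E\|MG\|_2^2\big|\le C(DJ+J^2).$$
The matrix $G\mapsto Gu$ is linear in $u$. It has operator norm at most $\|u\|_*$ and Frobenius norm $\sqrt\tau\|u\|_2$. Hence
$$\mathbb E\sup_{u\in\mathcal K}\big|\|Gu\|_2^2-\tau\|u\|_2^2\big|=o(\tau).\tag{9}$$

The process $\langle w,Gu\rangle$ on $\mathcal K\times\mathcal K$ has subgaussian increments for the metric $\|w-w'\|_*+\|u-u'\|_*$. Dudley's inequality [19] gives
$$\mathbb E\sup_{w,u\in\mathcal K}\langle w,Gu\rangle\le CJ=o(\sqrt\tau).\tag{10}$$

With probability $1-o(1)$, the suprema in (9) and (10) are below $\tau/2$ and $\sqrt\tau/2$, respectively. On this event, suppose that $u$ violates (8), with $\|u\|_2=1$. Then $u\in\mathcal K$, so $\|Gu\|_2\ge\sqrt\tau/2$. The polynomial $w=Gu/\|Gu\|_2$ has $\|w\|_1\le2\|Gu\|_1/\sqrt\tau<\sqrt s$, so $w\in\mathcal K$. But $\langle w,Gu\rangle\ge\sqrt\tau/2$, a contradiction. This proves (8).

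### A.2 The Four Filters

Let $F_1,F_2$ be the Rudin–Shapiro pair of length $\tau$ [20]. Their coefficients are signs, and $|F_1|^2+|F_2|^2=2\tau$ on the unit circle. Up to sign, each dyadic block of coefficients is a shorter Rudin–Shapiro polynomial. So any $l$ consecutive coefficients have sum $O(\sqrt l)$.

Put $F_3=GF_1/\sqrt\tau$ and $F_4=GF_2/\sqrt\tau$. Let $\lambda=e^{-1/\tau}$ and $\tilde b_i=\lambda^ib_i\mathbf 1\{i<\tau\}$. Summation by parts gives $\|F_j\tilde b\|_\infty=O(\log n)$ for $j=1,2$. Hoeffding's inequality then gives $\|F_j\tilde b\|_\infty=O(\log^{3/2}n)$ for $j=3,4$, with probability $1-o(1)$.

Fix $G$ for which both this bound and (8) hold. Define
$$Z_{j,i}=\lambda^{-i}(F_j\tilde b)_i/\log^4n .$$
These polynomials have degree below $3\tau$, so their coefficients are at most $1/\log^2n$ for large $n$.

Given $v$, let $\tilde v_i=\lambda^iv_i\mathbf 1\{i<n\}$ and $\zeta=\tilde b\tilde v$. Applying (8) to $F_1\zeta$ and $F_2\zeta$ gives
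$$\sum_{j=1}^4\|F_j\zeta\|_1\ge\frac{\sqrt s}2\big(\|F_1\zeta\|_2+\|F_2\zeta\|_2\big)\ge\sqrt{\frac{s\tau}2}\,\|\zeta\|_2\ge\frac{n}{2\log^5n}\|\zeta\|_2 .$$

For $i<n$, we have $(F_j\zeta)_i=\lambda^i(Z_jv)_i\log^4n$. The coefficients with $i\ge n$ have total size at most $\lambda^nn^{O(1)}\le1$, because $\lambda^n\le e^{-(\log^2n)/2}$. Therefore
$$\|\zeta\|_2\le C\log^9n\,\Big(1+\frac1n\sum_j\sum_{i<n}|(Z_jv)_i|\Big).$$
Finally, for $i<\tau$ we have $\zeta_i=\lambda^i(bv)_i$ and $\lambda^i\ge1/e$. This proves Lemma 4.2. □
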